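# Estimates of covering numbers of convex sets with spread or quasiorthogonal subsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds on covering numbers of convex subsets of Hilbert spaces are derived without orthogonality assumptions. Suppose that no $n$-dimensional subspace comes within distance $a$ of more than a fraction $e^{-L}$ of a finite set. Then its convex hull is shown to have entropy at least of order $n$ at a radius of order $a\sqrt{L/n}$. This gains an optimal factor $\sqrt L$ over the estimates based on orthogonality or volume. For $m$ unit vectors whose inner products are at most $c\varepsilon/\sqrt{\log(1/\varepsilon)}$ in absolute value, the $\varepsilon$-entropy of the hull is proved to be at least $(\frac14-\eta)\varepsilon^{-2}\log(m\varepsilon^2)$. The constant $\frac14$ is best possible, and so is the order of the tolerance as a function of $\varepsilon$. Consequences are drawn for periodic computational units and for nonlinear Kolmogorov widths.

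*Keywords:* Convex hulls; Metric entropy; Quasiorthogonal sets; Brascamp–Lieb inequality; Nonlinear Kolmogorov widths

## 1. Introduction

Covering numbers of convex hulls govern minimax rates of estimation [24] and limit the accuracy of neural-network approximation [12,20]. General upper bounds follow from Maurey's sampling argument [17] and its refinements [2,4]. Lower bounds require information on how the generating vectors are placed relative to one another.

Kůrková and Sanguineti [10, Theorem 3.8 and Lemma 4.2] considered $m$ vectors of norm at least $a$ with $\sum_{i\ne j}|\langle g_i,g_j\rangle|\le\delta\le a^2$. They proved that the symmetric convex hull has entropy at least of order $m$ at the radius $\frac12\sqrt{(a^2-\delta)/m}$. Siegel and Xu [20] needed only a diagonally dominant Gram matrix. They also showed that a symmetric convex set with Kolmogorov $n$-width $a$ has entropy at least of order $n$ at a radius of order $a/\sqrt n$; see Li and Siegel [11] for a volumetric proof and extensions. All these estimates give entropy $n$ at the radius $a/\sqrt n$, however many vectors are available.

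For $m$ orthonormal vectors, the $\varepsilon$-entropy has the order $\varepsilon^{-2}\log(m\varepsilon^2)$ when $1/\varepsilon$ and $m\varepsilon^2$ are large [19]. Standard arguments from sparse recovery extend this order to unit vectors with inner products bounded by $\mu$ in two ranges. Gershgorin's theorem applies when $\mu\le c\varepsilon^2$, and the random-sign arguments of [18,22] apply when $\mu\le c\varepsilon/\sqrt{\log m}$. The second condition is very restrictive for the exponentially large quasiorthogonal sets of [7].

We prove two theorems. The first holds for arbitrary vectors, with no bound on their norms, and replaces the radius $a/\sqrt n$ by $a\sqrt{L/n}$. The second gives the order $\varepsilon^{-2}\log(m\varepsilon^2)$, with the best constant, whenever $\mu\le c\varepsilon/\sqrt{\log(1/\varepsilon)}$. This condition does not involve $m$.

Both theorems rest on an inequality between covering numbers and covariances of randomly tilted measures (Lemma 4.1). Several of the ingredients are known:

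- The tilts are those of Eldan's stochastic localization [6].
- Bounding mutual information by a covering number is a device of Yang and Barron [24].
- Using the gradient of the logarithmic Laplace transform to estimate volumes is due to Klartag [8]; see also [9].
- The tensor-power argument goes back to Welch [23] and Alon [1].

In related work, Milman and Szarek [13] compared covering numbers of polytopes with local mean widths, up to logarithmic factors. Paouris and Pathak [15] combined stochastic localization with the Brascamp–Lieb inequality to bound from above the entropy of convex bodies in a suitable position.

Section 2 fixes the notation and lists the quoted results. The lower bounds are stated in Section 3, together with their tightness, and proved in Section 4. Sections 5 and 6 contain applications, and Section 7 describes what remains open.

## 2. Preliminaries

Throughout, $(X,\|.\|)$ is a real Hilbert space and logarithms are natural. We write $\operatorname{aco}A=\operatorname{conv}(A\cup-A)$. The least number of closed balls of radius $\varepsilon$ covering $F$ is denoted by $\mathcal N(F,\varepsilon)$, and its logarithm is the *$\varepsilon$-entropy* of $F$. The centers are arbitrary, so our lower bounds also hold for centers restricted to $F$, as in [10]. If $F$ is convex, metric projection moves the centers into $\operatorname{cl}F$.

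Let $A$ consist of $m$ unit vectors. By Maurey's lemma [17], each point of $\operatorname{aco}A$ is within $j^{-1/2}$ of an average of $j$ elements of $A\cup-A$. Counting these averages gives
$$\log\mathcal N(\operatorname{aco}A,\varepsilon)\le\lceil\varepsilon^{-2}\rceil\log(e+2em\varepsilon^2).\tag{1}$$
For $F\subset\mathbb R^d$ and $\tau\ge1$, comparison of volumes gives
$$\log\mathcal N(F,\varepsilon)\le\log\mathcal N(F,\tau\varepsilon)+d\log(3\tau).\tag{2}$$

We denote by $h$, $\mathrm{KL}$, and $\mathcal I$ the differential entropy, the relative entropy, and the mutual information [5]. If $q_S$ is the conditional density of $Y$ given $S$, then for every probability density $r$
$$h(Y)\le-\mathbb E\log r(Y),\qquad \mathcal I(Y;S)\le\mathbb E\,\mathrm{KL}(q_S\|r).\tag{3}$$

The order on symmetric matrices is written $\preceq$. We use the Brascamp–Lieb inequality [3, Theorem 4.1] for linear functions: if $q=e^{-W}$ is a probability density on $\mathbb R^d$ with $W$ smooth and strongly convex, then
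$$\operatorname{Cov}(q)\preceq\int(\nabla^2W)^{-1}q.\tag{4}$$

Two facts about matrices are also needed. If $\psi$ is convex and nondecreasing on $[0,\infty)$, then $B\mapsto\operatorname{tr}\psi(B)$ is convex and nondecreasing on positive semidefinite matrices. If $R$ is positive definite and $R_V$ is its compression to a subspace $V$, then $\det R\le\det R_V\det R_{V^\perp}$ (Fischer's inequality).

## 3. Lower bounds

**Definition 3.1.** Let $n$ be a positive integer and $a,L>0$. A nonempty finite set $A\subset X$ is *$(n,a,L)$-spread* if every linear subspace $E$ with $\dim E\le n$ satisfies
$$\operatorname{card}\{g\in A\mid\operatorname{dist}(g,E)<a\}\le e^{-L}\operatorname{card}A.$$

**Theorem 3.2.** *Let $F$ be a convex subset of a Hilbert space containing an $(n,a,L)$-spread set, where $3\le L\le n$. Then*
$$\log\mathcal N\Big(F,\frac a{100}\sqrt{\frac Ln}\Big)>10^{-4}\,n.$$

**Example 3.3.** Suppose that the Gram matrix of $m$ vectors is at least $a^2I$. The squared distances of any $j$ of them from an $n$-dimensional subspace add up to at least $a^2(j-n)$. So fewer than $2n$ of them are closer to it than $a/\sqrt2$, and the set is $(n,a/\sqrt2,L)$-spread whenever $m\ge2ne^L$. The choice $L=3$ recovers, up to constants, the estimates for nearly orthogonal sets in [10,20].

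Now take $\lceil2ne^L\rceil$ orthonormal vectors. By (1), the entropy of their hull at the radius $\tau\sqrt{L/n}$ is at most $Cn\tau^{-2}\log(3\tau)$ for $\tau\ge1$, with $C$ absolute. Thus, for all $n$ and $L$, the radius in Theorem 3.2 is optimal up to an absolute factor.

**Definition 3.4.** Let $0\le\mu<1$. A set $A=\{g_1,\dots,g_m\}$ of unit vectors is *$\mu$-quasiorthogonal* [7] if $|\langle g_i,g_j\rangle|\le\mu$ for $i\ne j$. For an arbitrary set of $m$ unit vectors, the *effective cardinality* at tolerance $\mu$ is
$$M_\mu(A)=m^2\Big/\sum_{i,j:\ |\langle g_i,g_j\rangle|>\mu}\langle g_i,g_j\rangle^2,$$
where the sum includes the terms with $i=j$.

A $\mu$-quasiorthogonal set has $M_\mu(A)=m$. The nearly orthogonal sets of [10] have $M_0(A)\ge m/2$ after normalization. Nothing is lost by considering unit vectors, because a symmetric convex set containing $g$ with $\|g\|\ge a$ also contains $ag/\|g\|$.

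**Theorem 3.5.** *For every $\eta\in(0,\frac14)$ there is $C_\eta>0$ with the following property. Let $A$ be a finite set of unit vectors in a Hilbert space, $\mu\in[0,1)$, $M=M_\mu(A)$, $\varepsilon>0$, and $\kappa=\min\{\log(1/\varepsilon),\log(M\varepsilon^2)\}$. If*
$$\kappa\ge C_\eta\qquad\text{and}\qquad C_\eta\,\kappa\,\mu^2\le\varepsilon^2,\tag{5}$$
*then*
$$\log\mathcal N(\operatorname{conv}A,\varepsilon)\ge\Big(\frac14-\eta\Big)\frac{\log(M\varepsilon^2)}{\varepsilon^2}.$$

The following proposition shows in what sense this estimate is tight.

**Proposition 3.6.** *Let $\mathcal E=\varepsilon^{-2}\log(m\varepsilon^2)$.*

(i) *Let $\eta>0$ and let $1/\varepsilon$ and $m\varepsilon^2$ be large enough in terms of $\eta$. Every set $A$ of $m$ unit vectors satisfies $\log\mathcal N(\operatorname{aco}A,\varepsilon)\le(1+\eta)\mathcal E$. For orthonormal $A$, the factor $1+\eta$ can be replaced by $\frac14+\eta$.*

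(ii) *Let $\tau\ge1$, $\varepsilon\le\tau^{-4}/2$, and $m\varepsilon^2\ge e$. Put $\mu=\tau\varepsilon/\sqrt{\log(m\varepsilon^2)}$ if $m\le\varepsilon^{-3}$, and $\mu=\tau\varepsilon$ otherwise. There is a $\mu$-quasiorthogonal set $A\subset\ell_2$ of cardinality $m$ with*
$$\log\mathcal N(\operatorname{aco}A,\varepsilon)\le C\tau^{-2}\log(3\tau)\,\mathcal E,$$
*where $C$ is an absolute constant.*

So, in the range (5), orthonormal sets asymptotically minimize the entropy among quasiorthogonal sets, and all the others exceed the minimum by a factor of at most about $4$. By (ii), the second condition in (5) is optimal up to a constant for $m\le\varepsilon^{-3}$. Taking $m=\lfloor\varepsilon^{-3}\rfloor$ shows that no tolerance depending only on $\varepsilon$ can have a larger order than $\varepsilon/\sqrt{\log(1/\varepsilon)}$.

For sequences of subsets with decaying norms, the setting of [10], we obtain the following.

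**Corollary 3.7.** *Let $0<\gamma<2$, $\theta>0$, and $\alpha=(\gamma+2\theta)/(1+\theta)$. Suppose that for $r=2,4,8,\dots$ a convex set $F\subset X$ contains $r^{-1}A_r$, where $A_r$ is $r^{-\theta}$-quasiorthogonal and $\log\operatorname{card}A_r\ge r^\gamma$. Then for some $c>0$ and all small $\varepsilon$*
$$\log\mathcal N(F,\varepsilon)\ge c\,\varepsilon^{-\alpha}\big(\log(1/\varepsilon)\big)^{\alpha/2-1}.$$
*Some symmetric convex $F\subset\ell_2$ satisfying these assumptions has entropy $O(\varepsilon^{-\alpha})$.*

For $\gamma=\theta=1$ the sharp exponent is thus $3/2$. The two sparse-recovery arguments recalled in Section 1 both give $4/3$.

## 4. Proofs of the lower bounds

Fix vectors $x_1,\dots,x_m\in\mathbb R^d$, a probability vector $\nu$, and $t>0$. By the *Gaussian observation* of these data we mean
$$Y=tx_\iota+\sqrt t\,Z,$$
where the index $\iota$ has law $\nu$ and $Z$ is an independent standard Gaussian vector. Let $\varphi$ be the density of $N(0,tI)$, and put
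$$\Lambda(y)=\log\sum_i\nu_ie^{\langle y,x_i\rangle-t\|x_i\|^2/2},\qquad \nu^y_i=\nu_ie^{\langle y,x_i\rangle-t\|x_i\|^2/2-\Lambda(y)}.$$
Then $Y$ has the density $\varphi e^\Lambda$, and $\nu^y$ is the law of $\iota$ given $Y=y$. The mean and the covariance of the $x_i$ under $\nu^y$ are $\nabla\Lambda(y)$ and $\nabla^2\Lambda(y)$. With $\bar x=\sum\nu_ix_i$, we have
$$\mathbb E\nu^Y=\nu,\qquad h(Y)\ge\frac d2\log(2\pi et),\qquad \mathcal I(Y;\iota)\le\frac t2\sum_i\nu_i\|x_i-\bar x\|^2.\tag{6}$$
The second relation is $h(Y)\ge h(Y\mid\iota)$. The third is (3) with $r$ the density of $N(t\bar x,tI)$.

Let $f(z)=z/(1+z)$.

**Lemma 4.1.** *Let $k\ge2$ be an integer and $\beta=(k-1)t$. For every $\varepsilon>0$,*
$$\log\mathcal N(\operatorname{conv}\{x_1,\dots,x_m\},\varepsilon)\ge\frac12\,\mathbb E\operatorname{tr}f\big(\beta\nabla^2\Lambda(Y)\big)-\frac12tk^2\varepsilon^2.$$

**Proof.** Given $Y$, draw $i_1,\dots,i_k$ independently from $\nu^Y$, and let $S=x_{i_1}+\dots+x_{i_k}$. We estimate $\mathcal I(Y;S)$ from both sides.

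By Bayes' formula, the density of $Y$ given $i_1,\dots,i_k$ depends only on $S$. It equals $q_S$, where for $s\in\mathbb R^d$
$$q_s(y)=\varphi(y)\exp\big(\langle y,s\rangle-(k-1)\Lambda(y)-\Psi(s)\big)$$
and $\Psi(s)$ is the normalizing term. The Hessian of $-\log q_s$ is $t^{-1}(I+\beta\nabla^2\Lambda)$. Hence (4) gives
$$\nabla^2\Psi(s)=\operatorname{Cov}(q_s)\preceq t\int\big(I-f(\beta\nabla^2\Lambda)\big)q_s\preceq tI.\tag{7}$$

Apply the first inequality in (3) to $q_s$, with $r$ the Gaussian density having the same mean and covariance $tI$. By (7),
$$h(q_s)\le\frac d2\log(2\pi et)-\frac12\int\operatorname{tr}f(\beta\nabla^2\Lambda)\,q_s.$$
Averaging over $S$ and using (6), we get
$$\mathcal I(Y;S)=h(Y)-\mathbb E\,h(q_S)\ge\frac12\,\mathbb E\operatorname{tr}f\big(\beta\nabla^2\Lambda(Y)\big).$$

On the other hand, (7) and Taylor's formula give
$$\mathrm{KL}(q_s\|q_{s'})=\Psi(s')-\Psi(s)-\langle\nabla\Psi(s),s'-s\rangle\le\frac t2\|s-s'\|^2.$$
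Let $c_1,\dots,c_N$ be the centers of a minimal $\varepsilon$-covering of the hull. Since $S/k$ lies in the hull, $\|S-kc_j\|\le k\varepsilon$ for some $j$. The second inequality in (3), with $r=N^{-1}\sum_jq_{kc_j}$, now yields $\mathcal I(Y;S)\le\log N+tk^2\varepsilon^2/2$. $\square$

To prove Theorem 3.2, we apply this lemma to a measure chosen by a variational principle. For $g_1,\dots,g_m\in\mathbb R^d$, let $\Sigma_\nu$ be their covariance under $\nu$, and let $\mathbf u$ be the uniform probability vector.

**Lemma 4.2.** *Let $K=\operatorname{conv}\{g_1,\dots,g_m\}$ and $\log\mathcal N(K,\varepsilon)\le H$, where $H>0$. For an integer $k\ge2$, put*
$$\Phi_k(\nu)=\log\det\Big(I+\frac H{k\varepsilon^2}\Sigma_\nu\Big),\qquad\Gamma_k=\min_\nu\Big\{\frac1k\Phi_k(\nu)+\mathrm{KL}(\nu\|\mathbf u)\Big\}.$$
*Every minimizer $\nu$ satisfies*

(i) $\Phi_k(\nu)\le630H$;

(ii) $\mathrm{KL}(\nu\|\mathbf u)\le1890H/k$.

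**Proof.** (i) Translate the $g_i$ so that their mean under $\nu$ is zero. Let $\sigma_j$ be the eigenvalues of $\Sigma_\nu$, and set
$$\lambda=\frac H{k\varepsilon^2},\quad t=\frac1{8k},\quad T=(\Sigma_\nu+\lambda^{-1}I)^{-1/2},\quad B=T\Sigma_\nu T,\quad D=\operatorname{tr}B=\sum_jf(\lambda\sigma_j).$$
Note that $\|T\|^2\le\lambda$ and $B\preceq I$.

Let $P$ be an orthogonal projection commuting with $\Sigma_\nu$. Let $Y$ be the Gaussian observation of the vectors $x_i=PTg_i$, taken in the range of $P$, and put
$$R(y)=T(\Sigma_{\nu^y}+\lambda^{-1}I)T.$$
Then $\log\det R(y)=\Phi_k(\nu^y)-\Phi_k(\nu)$. By (6),
$$\mathbb E\,\mathrm{KL}(\nu^Y\|\mathbf u)-\mathrm{KL}(\nu\|\mathbf u)=\mathcal I(Y;\iota)\le\frac D{16k}.$$
The minimality of $\nu$ and the law of total covariance therefore give, respectively,
$$\mathbb E\log\det R(Y)\ge-\frac D{16},\qquad\mathbb ER(Y)\preceq I.\tag{8}$$
We use (8) with two choices of $P$.

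*First choice: $P=I$.* In this case $\nabla^2\Lambda=B+R-I\preceq B+(R-I)_+$. Let $\beta=(k-1)t\in[\frac1{16},\frac18]$ and $\psi(z)=\beta z^2/(1+\beta z)$, so that $f(\beta z)=\beta(z-\psi(z))$. On $[0,\infty)$ the function $\psi$ is convex and nondecreasing, and
$$\psi(2z)\le4\psi(z),\qquad\psi(z)\le\frac{z^2}{1+z}\le2\big(z-\log(1+z)\big).$$
Also $\operatorname{tr}\psi(B)\le\beta D\le D/8$. Consequently,
$$\operatorname{tr}\psi(\nabla^2\Lambda)\le2\operatorname{tr}\psi(B)+2\operatorname{tr}\psi((R-I)_+)\le\frac D4+4\operatorname{tr}(R-I-\log R).$$
Since $\operatorname{tr}\nabla^2\Lambda=D+\operatorname{tr}(R-I)$, it follows from (8) that
$$\frac1\beta\,\mathbb E\operatorname{tr}f(\beta\nabla^2\Lambda(Y))\ge\frac{3D}4+3\operatorname{tr}(I-\mathbb ER(Y))+4\,\mathbb E\log\det R(Y)\ge\frac D2.$$
The entropy of $TK$ at the radius $\sqrt\lambda\,\varepsilon$ is at most $H$, and $tk^2\lambda\varepsilon^2=H/8$. So Lemma 4.1 gives $H\ge D/64-H/16$, that is,
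$$D\le68H.\tag{9}$$

*Second choice:* $P$ projects onto the span $V$ of the eigenvectors with $\lambda\sigma_j\ge1$. Let $v=\dim V$ and $\Phi_V=\sum_{\lambda\sigma_j\ge1}\log(1+\lambda\sigma_j)$. As $f(z)\ge\frac12$ for $z\ge1$ and $\log(1+z)\le2f(z)$ for $z\in[0,1]$, we have
$$v\le2D,\qquad\Phi_k(\nu)\le\Phi_V+2D.\tag{10}$$
If $v=0$, then (i) follows. Otherwise define, for $y\in V$,
$$U(y)=P\sum_i\nu_i^yg_i+\lambda^{-1}Ty.$$
The map $TU(y)=\nabla\Lambda(y)+\lambda^{-1}T^2y$ is the gradient of a smooth strongly convex function on $V$. It is therefore a diffeomorphism, and its Jacobian matrix is $R(y)_V$.

By (8), $\mathbb E\log\det R(Y)_{V^\perp}\le\operatorname{tr}(\mathbb ER(Y)-I)_{V^\perp}\le0$. Fischer's inequality and (8) then give $\mathbb E\log\det R(Y)_V\ge-D/16$. Moreover, $-\log\det T_V=\frac12\Phi_V-\frac v2\log\lambda$. A change of variables and (6) yield
$$h(U(Y))\ge\frac v2\log\frac{2\pi et}\lambda+\frac{\Phi_V}2-\frac D{16}.\tag{11}$$

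Let $c_j$ be the centers of a minimal $\varepsilon$-covering of $K$. Then
$$\min_j\|U(y)-Pc_j\|^2\le2\varepsilon^2+2\|y\|^2/\lambda,\qquad \mathbb E\|Y\|^2=tv+t^2\operatorname{tr}B_V\le2tv.$$
Apply (3) with $r$ the uniform mixture of the Gaussian densities on $V$ with means $Pc_j$ and covariance $(t/\lambda)I$. Since $\lambda\varepsilon^2/t=8H$, we obtain
$$h(U(Y))\le H+\frac v2\log\frac{2\pi t}\lambda+8H+2v.$$
Comparison with (11) gives $\Phi_V\le18H+3v+D/8$. By (9) and (10), $\Phi_k(\nu)\le18H+9D\le630H$.

(ii) Let $\nu'$ be a minimizer for $\Gamma_{2k}$. Since $\Phi_k\le2\Phi_{2k}$, part (i) gives
$$\Gamma_k\le\Gamma_{2k}+\frac3{2k}\Phi_{2k}(\nu')\le\Gamma_{2k}+\frac{945H}k.$$
Also $\Gamma_k\le\Phi_k(\mathbf u)/k\to0$ as $k\to\infty$. Iterating, we get $\mathrm{KL}(\nu\|\mathbf u)\le\Gamma_k\le1890H/k$. $\square$

**Proof of Theorem 3.2.** Let $\{g_1,\dots,g_m\}$ be the spread set; we work in its linear span. Put $\varepsilon=10^{-2}a\sqrt{L/n}$ and $H=10^{-4}n$, and suppose that $\log\mathcal N(F,\varepsilon)\le H$. Let $k=\lceil n/L\rceil+1$, so that $n/L\le k\le3n/L$. Take $\nu$ from Lemma 4.2, and keep the notation $\lambda,\sigma_j$ of its proof.

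Since $\min\{z,1\}\le\log(1+z)/\log2$, part (i) gives $\sum_j\min\{\lambda\sigma_j,1\}\le1000H$. Let $E$ be spanned by $\sum\nu_ig_i$ and the eigenvectors with $\lambda\sigma_j\ge1$. Then $\dim E\le n/10+1\le n$ and
$$\sum_i\nu_i\operatorname{dist}(g_i,E)^2\le\sum_{\lambda\sigma_j<1}\sigma_j\le1000k\varepsilon^2\le0.3\,a^2.$$
So the set $J=\{i\mid\operatorname{dist}(g_i,E)<a\}$ has $\nu(J)\ge\frac12$. The data-processing inequality gives $\mathrm{KL}(\nu\|\mathbf u)\ge\nu(J)\log(1/\mathbf u(J))-\log2$. By part (ii),
$$\log(1/\mathbf u(J))\le3780H/k+\log4\le0.378L+\log4<L.$$
This contradicts Definition 3.1. $\square$

Theorem 3.5 needs two more lemmas. The first is a version of Theorem 3.2 for unit vectors, with accurate constants.

**Lemma 4.3.** *Let $A$ be an $(n,a,L)$-spread set of unit vectors. Let $0<u<L/2$, $t=2L-4u$, and $\omega=e^{-u}+e^{-u^2/(2t)}$. For every integer $k\ge2$ and every $\varepsilon>0$,*
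$$\log\mathcal N(\operatorname{conv}A,\varepsilon)\ge\frac t2\left(\frac{(1-\omega)(k-1)a^2}{1+(k-1)t/n}-k^2\varepsilon^2\right).$$

**Proof.** Let $Y$ be the Gaussian observation of $A=\{g_1,\dots,g_m\}$ with $\nu=\mathbf u$, and let $\beta=(k-1)t$. Put
$$w(y)=\max\{\nu^y(J)\mid\operatorname{card}J\le me^{-L}\}.$$
The eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ of $\nabla^2\Lambda(y)$ add up to at most $1$, so $\sigma_j\le1/n$ for $j\ge n$. Apply Definition 3.1 to the span of $\nabla\Lambda(y)$ and the first $n-1$ eigenvectors. This gives $\sum_{j\ge n}\sigma_j\ge a^2(1-w(y))$, and hence
$$\operatorname{tr}f(\beta\nabla^2\Lambda(y))\ge\frac{\beta a^2(1-w(y))}{1+\beta/n}.$$
By Lemma 4.1, it remains to show that $\mathbb Ew(Y)\le\omega$.

We truncate likelihood ratios, as in strong converses for channel coding. With $\xi_i(y)=\langle y,g_i\rangle-t/2$,
$$\mathbb Ew(Y)=\int\max_{\operatorname{card}J\le me^{-L}}\frac1m\sum_{i\in J}e^{\xi_i(y)}\varphi(y)\,dy.$$
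The terms with $\xi_i\le t/2+u$ contribute at most $e^{-L+t/2+u}=e^{-u}$. Under the probability density $e^{\xi_i}\varphi$, the variable $\xi_i$ has law $N(t/2,t)$. So the other terms, even when summed over all $i$, contribute at most $e^{-u^2/(2t)}$. $\square$

**Lemma 4.4.** *Let $A$ be a finite set of unit vectors and $M=M_\mu(A)$. Let $0<\zeta<1$, let $p\le n$ be positive integers, and let $b\ge2en/(p\zeta^2)$ satisfy $b\mu^2\le\frac12$. If $L>0$ and $8b^p/M\le e^{-L}$, then $A$ has an $(n,\sqrt{1-\zeta},L)$-spread subset.*

**Proof.** Let $A=\{g_1,\dots,g_m\}$, and let $A'$ consist of those $g_i$ for which
$$\sum_{j:\ |\langle g_i,g_j\rangle|>\mu}\langle g_i,g_j\rangle^2\le2m/M.$$
By Markov's inequality, $\operatorname{card}A'\ge m/2$.

Let $\dim E\le n$, and let $J$ index the elements of $A'$ with $\|P_Eg_i\|^2>\zeta$. Let $\Pi$ be the projection onto the $p$th symmetric tensor power of $E$. Its rank is at most $\binom{n+p-1}p\le(2en/p)^p\le(b\zeta^2)^p$. Put $v_i=g_i^{\otimes p}$ and $W=\sum_{i\in J}v_iv_i^{\top}$. As $\|\Pi v_i\|^2=\|P_Eg_i\|^{2p}$, the Cauchy–Schwarz inequality gives
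$$|J|^2\zeta^{2p}\le(\operatorname{tr}\Pi W)^2\le(b\zeta^2)^p\sum_{i,j\in J}\langle g_i,g_j\rangle^{2p}\le(b\zeta^2)^p\Big(|J|^2\mu^{2p}+\frac{2m|J|}M\Big).$$
Since $(b\mu^2)^p\le\frac12$, we conclude that $|J|\le4mb^p/M\le e^{-L}\operatorname{card}A'$. $\square$

**Proof of Theorem 3.5.** Fix $\zeta\in(0,\frac1{10})$, small in terms of $\eta$. The constant $C_\eta$ is taken large in terms of $\zeta$. Put $\ell=\log(M\varepsilon^2)$ and $s=\log(1/\varepsilon)$, so that $\kappa=\min\{\ell,s\}$. Let
$$n=\Big\lceil\frac\ell{\zeta\varepsilon^2}\Big\rceil,\qquad p=\Big\lceil\frac{\zeta\ell}{8s}\Big\rceil,\qquad b=\frac{32e\kappa}{\zeta^4\varepsilon^2},\qquad L=(1-\zeta)\ell.$$
Then $p\le n$ and
$$\frac np\le\frac2{\zeta\varepsilon^2}\min\Big\{\ell,\frac{8s}\zeta\Big\}\le\frac{16\kappa}{\zeta^2\varepsilon^2}.$$
Thus $b\ge2en/(p\zeta^2)$, and (5) gives $b\mu^2\le\frac12$.

We check that $8b^p/M\le e^{-L}$.

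- If $p=1$, then $8b/M\le256e\zeta^{-4}\ell e^{-\ell}\le e^{-L}$, because $\ell\ge C_\eta$.
- If $p\ge2$, then $p\le\zeta\ell/(4s)$. Also $8b\le256e\zeta^{-4}se^{2s}\le e^{4s}$, because $s\ge C_\eta$. Hence $8b^p\le e^{\zeta\ell}$, while $M\ge e^\ell$.

By Lemma 4.4, $A$ has an $(n,\sqrt{1-\zeta},L)$-spread subset. Apply Lemma 4.3 to it with $u=\zeta\ell$ and $k=\lceil1/(2\varepsilon^2)\rceil$. Then $t=2(1-3\zeta)\ell$, $(k-1)t\le\zeta n$, and $\omega\le e^{-\zeta\ell}+e^{-\zeta^2\ell/4}\le\zeta$. We obtain
$$\log\mathcal N(\operatorname{conv}A,\varepsilon)\ge\frac\ell{\varepsilon^2}(1-3\zeta)\left[\frac{(1-\zeta)^2}{1+\zeta}\Big(\frac12-\varepsilon^2\Big)-\Big(\frac12+\varepsilon^2\Big)^2\right].$$
The coefficient of $\ell/\varepsilon^2$ tends to $\frac14$ as $\zeta,\varepsilon\to0$. Since $\varepsilon\le e^{-C_\eta}$, the theorem follows. $\square$

**Proof of Proposition 3.6.** (i) The first assertion follows from (1). In the orthonormal case, $\operatorname{aco}A$ is the unit ball of $\ell_1^m$. Fix an integer $b$ with $b^{-2}\le\eta/2$, and let $j=\lceil(\frac14+b^{-2})\varepsilon^{-2}\rceil$.

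Suppose that the $j$ largest absolute values of the coordinates of a point add up to $w$. The squares of the other coordinates then add up to at most $w(1-w)/j\le1/(4j)$. Discard those coordinates, and round the $j$ largest toward zero to multiples of $1/(bj)$. The total squared error is at most $(\frac14+b^{-2})/j\le\varepsilon^2$. The number of possible results is at most
$$\binom mj2^j\binom{bj+j}j\le\big(2e^2(b+1)m/j\big)^j.$$
Its logarithm is at most $(\frac14+\eta)\mathcal E$ when $1/\varepsilon$ and $m\varepsilon^2$ are large.

(ii) By (1), the entropy at the radius $\tau\varepsilon$ is at most $C\tau^{-2}\log(3\tau)\mathcal E$ for any $m$ unit vectors. By (2), it suffices to find $A$ in dimension $d\le13\tau^{-2}\mathcal E$. Note that $\mu\le\frac12$.

If $m\le\varepsilon^{-3}$, choose a prime $q\in[\mu^{-2},2\mu^{-2}]$. Consider the classical chirp vectors
$$q^{-1/2}\big(e^{2\pi\mathrm i(ax^2+bx)/q}\big)_{x\in\mathbb Z_q}\in\mathbb C^q=\mathbb R^{2q},\qquad a,b\in\mathbb Z_q.$$
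By the evaluation of Gauss sums, they are $q^{-1/2}$-quasiorthogonal. There are $q^2\ge(\tau\varepsilon)^{-4}\ge m$ of them, and $2q\le4\tau^{-2}\mathcal E$.

If $m>\varepsilon^{-3}$, take $m$ random sign vectors in dimension $d=\lceil4\mu^{-2}\log m\rceil$ and normalize them. By Hoeffding's inequality and a union bound, they are $\mu$-quasiorthogonal with positive probability. Here $\log m\le3\log(m\varepsilon^2)$, so $d\le13\tau^{-2}\mathcal E$. $\square$

**Proof of Corollary 3.7.** Constants here may depend on $\gamma$ and $\theta$. For large $r$, Theorem 3.5 with $\eta=\frac18$ applies to $A_r$ at the radius $Cr^{-\theta}\sqrt{\log r}$. Hence
$$\log\mathcal N\big(F,Cr^{-1-\theta}\sqrt{\log r}\big)\ge c\,r^{\gamma+2\theta}/\log r.$$
Consecutive radii have bounded ratios, so the lower bound follows.

For the last assertion, choose $A_r$ of cardinality $\lceil e^{r^\gamma}\rceil$ in dimension at most $Cr^{\gamma+2\theta}$, using random signs as above. Let $K_r=r^{-1}\operatorname{aco}A_r$ and $F=\operatorname{conv}\bigcup_rK_r\subset\sum_rK_r$. Given a power of two $R$, cover $K_r$ at the radius
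$$\rho_r=R^{-1-\theta}\min\{r/R,R/r\}^\delta,\qquad\delta=(2-\gamma)/4.$$
For $r\le R$, the entropy is at most $Cr^{\gamma+2\theta}\log(2R/r)$, by (1) at the radius $r^{-1-\theta}$ followed by (2). For $r>R$, it is at most $Cr^{\gamma-2}\rho_r^{-2}=CR^{\gamma+2\theta}(R/r)^{2\delta}$ by (1), and one ball centered at zero suffices once $r\rho_r\ge1$. The radii add up to $O(R^{-1-\theta})$ and the entropies to $O(R^{\gamma+2\theta})$. $\square$

## 5. Application to neurocomputing

Consider perceptrons on $\{0,1\}^d$ with binary weights and the activation function $\cos(\pi\,\cdot)$. They compute the parities
$$G_d=\{\chi_w\mid w\in\{0,1\}^d\},\qquad\chi_w(x)=\cos(\pi w\cdot x).$$
The set $\operatorname{aco}G_d$ is the unit ball in $G_d$-variation. It consists of the one-hidden-layer networks with such units whose output weights have $\ell_1$-norm at most one.

An input distribution $\rho$ is *$\mu$-biased* [14] if $|\int\chi_w\,d\rho|\le\mu$ for all $w\ne0$. The product of two distinct parities is a nonconstant parity, so $G_d$ is then $\mu$-quasiorthogonal in $\mathscr L_2(\rho)$. Theorem 3.5 and Proposition 3.6(i) give the following.

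**Corollary 5.1.** *For every $\eta\in(0,\frac14)$ there is $c>0$ with the following property. If $\varepsilon\le c$, $2^d\varepsilon^2\ge1/c$, and $\rho$ is $\mu$-biased with $\mu\le c\varepsilon/\sqrt{\log(1/\varepsilon)}$, then in $\mathscr L_2(\rho)$*
$$\Big(\frac14-\eta\Big)\frac{\log(2^d\varepsilon^2)}{\varepsilon^2}\le\log\mathcal N(\operatorname{aco}G_d,\varepsilon)\le(1+\eta)\frac{\log(2^d\varepsilon^2)}{\varepsilon^2}.$$

The admissible bias does not depend on the number $d$ of inputs. The estimate also holds at radii where distances in $\mathscr L_2(\rho)$ are no longer comparable to those under the uniform distribution. For instance, let $\rho$ be uniform on the complement of the subcube $\{x_1=\dots=x_j=0\}$, so that $\mu=1/(2^j-1)$. The characteristic function of this subcube belongs to $\operatorname{conv}G_d$. Its norm is zero under $\rho$ and about $\sqrt\mu$ under the uniform distribution.

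## 6. Application to nonlinear approximation

The nonlinear Kolmogorov width of Temlyakov [21] is
$$d_n(F,N)=\inf_{E_1,\dots,E_N}\ \sup_{g\in F}\ \min_j\operatorname{dist}(g,E_j),$$
where the $E_j$ are subspaces of dimension at most $n$. Its relations to entropy were studied in [16,21].

Suppose that a symmetric convex set has $\varepsilon$-entropy at most $n$. By [11,20], a single subspace of dimension $O(n)$ approximates it with error $O(\varepsilon\sqrt n)$. At the other extreme, $e^n$ lines approximate it with error $\varepsilon$. Theorem 3.2 gives the trade-off between these two cases.

**Theorem 6.1.** *Let $F$ be a convex subset of a Hilbert space and $n$ an integer with $\log\mathcal N(F,\varepsilon)\le n$. For $3\le L\le n$,*
$$d_{10^4n}\big(F,\lceil ne^L\rceil\big)\le(10^4+1)\,\varepsilon\sqrt{n/L}.$$

**Proof.** Let $A\subset\operatorname{cl}F$ be the set of centers of a minimal $\varepsilon$-covering, and let $a=10^4\varepsilon\sqrt{n/L}$. No subset of $A$ is $(10^4n,a,L)$-spread, since otherwise Theorem 3.2 would give $\log\mathcal N(\operatorname{cl}F,\varepsilon)>n$. So for every nonempty subset of $A$, some subspace of dimension at most $10^4n$ is within distance $a$ of more than a fraction $e^{-L}$ of its points.

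Starting from $A$, remove these points and repeat. After $N=\lceil ne^L\rceil$ steps, at most $e^n(1-e^{-L})^N<1$ points remain. Every point of $F$ is therefore within $a+\varepsilon$ of one of the chosen subspaces. $\square$

**Example 6.2.** The factor $\sqrt{n/L}$ is optimal for $\log n\le L\le n$. Let $N=\lceil ne^L\rceil$, and let $F$ be the convex hull of $3\cdot10^4nN$ orthonormal vectors. The counting in Example 3.3 gives $d_{10^4n}(F,N)\ge1/\sqrt2$. By (1), $\log\mathcal N(F,C\sqrt{L/n})\le n$ for an absolute constant $C$.

## 7. Discussion

The near orthogonality assumed in [10] can be replaced by the requirement that few of the vectors lie close to any one subspace. The logarithm of their proportion then enters the radius through an optimal square-root factor. We have not tried to optimize the numerical constants in Theorems 3.2 and 6.1.

Two questions remain open. First, for an individual quasiorthogonal set, our estimates place the leading constant only between $\frac14$ and $1$. Second, for $m$ superpolynomial in $1/\varepsilon$, Theorem 3.5 and Proposition 3.6 place the critical tolerance between the orders $\varepsilon/\sqrt{\log(1/\varepsilon)}$ and $\varepsilon$. If the latter were correct, (1) and (2) would show that $m$ vectors forming a $\mu$-quasiorthogonal set need dimension of order $\mu^{-2}\log m$. For Gram matrices, this would remove the factor $\log(1/\mu)$ from Alon's bound [1], which to our knowledge is an unsolved problem on spherical codes.
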